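# Tie-Line Messages Determine the Zone: Data Leakage in Distributed AC Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what a zone discloses when it takes part in a distributed AC optimal power flow computation. Existing attacks recover one load and assume that the network and all other loads are known. We show that, with exact messages and suitable active sets, no such side information is needed. Messages on two tie lines determine a meshed zone of any size: its number of buses, topology, impedances, net demands, and quadratic cost coefficients. One tie line determines a radial zone, up to an explicit ambiguity at its leaves, and leaves finitely many generic candidates for an arbitrary zone. The number of messages required is linear in the size of the zone. For a known network, we also recover the loads under reactive dispatch and active voltage limits. Finally, we show that the attack needs a precision that grows with the zone.

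## I. Introduction

In distributed optimal power flow (OPF), a grid is split into zones that solve their own subproblems and exchange only the variables of their tie lines [1]. One reason for this design is that each zone keeps its loads, costs, and network model to itself. A zone may have thousands of buses and only a few tie lines, so it is natural to expect that its messages disclose only a few aggregates.

Differentially private (DP) algorithms have been proposed in case this expectation fails. They include (i) the projected subgradient method DP-PS of Ryu and Kim [2] and (ii) the alternating direction methods (ADMM) of Dvorkin et al. [3]. Both works motivate their noise by a numerical attack on a single load. The adversary knows the network and every other load, and in [2] also the internal solution of the zone. These attacks leave open what the messages themselves disclose.

The literature on grid identification suggests that they disclose little. Existing guarantees require (i) a metered neighbor for every unmetered load [4], (ii) zero injection at every hidden bus [5], or (iii) meters at all leaves of a radial grid [6]. In the linear theory [7], a network with $m$ terminals is seen only through an $m\times m$ matrix, whatever its size.

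We prove that the AC equations behave differently: one or two tie lines disclose a zone of any size. To our knowledge, these are the first uniqueness theorems for an arbitrarily large network of hidden, loaded buses observed at a bounded number of terminals. We address the following questions:

- Do the messages determine a zone about which nothing is known?
- Which ambiguities remain?
- Do generator dispatch and voltage limits hide the loads?
- What protection do noise and finite precision provide?

Several ideas are borrowed. That nonlinearity can help in inverse problems is the theme of higher-order linearization [8], [9]. Our power series is that of holomorphic embedding [10], and Fefferman [11] reads the hidden units of a neural network from complex singularities. Lemma 1 follows Sontag's count of generic experiments [12]. Counting complex power flow solutions goes back to [13], and Proposition 1 is in the spirit of [14].

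Section II gives the model and Section III the adversary. Section IV contains the reconstruction theorems, Section V discusses noise, and Section VI concludes. We write $[n]:=\{1,\dots,n\}$, $\mathbf i$ for the imaginary unit, $\mathbf 1$ for the all-ones vector, and a bar for complex conjugation. "Almost all" refers to Lebesgue measure. Standard facts on semialgebraic sets are taken from [15].

## II. Distributed Optimal Power Flow

A *zone* is a connected simple graph on $\mathcal N\cup\mathcal B$. Here $\mathcal N=[n]$ contains its own buses and $\mathcal B$ the far ends of its $m\ge1$ tie lines. Each boundary bus $b\in\mathcal B$ has exactly one line, which leads to $\mathcal N$. Line $e$ has impedance $z_e=r_e+\mathbf i x_e$ with $r_e,x_e>0$.

We omit shunts and transformers, so the admittance matrix $Y$ is symmetric and $Y\mathbf 1=0$. The matrices $\Re Y_{\mathcal{NN}}$ and $-\Im Y_{\mathcal{NN}}$ are positive definite. The injection at bus $j$ is $S_j(V):=V_j\overline{(YV)_j}$.

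With at most one generator per bus and $c_{2,i}>0$, the AC subproblem of the dual decomposition in [2] is

$$\min\ \sum_i\big(c_{1,i}p^{\rm G}_i+c_{2,i}(p^{\rm G}_i)^2\big)+\sum_{b\in\mathcal B}\langle\lambda_b,y_b\rangle\quad\text{s.t.}\quad S_i(V)=p^{\rm G}_i+\mathbf i q^{\rm G}_i-s^{\rm d}_i,\ \ \forall i\in\mathcal N,\tag{1}$$

together with bounds on generation, voltages, flows, and angles.

For a tie line $(i,b)$, the vector $y_b\in\mathbb R^8$ lists its four power flows and the four products of a rectangular coordinate of $V_i$ with one of $V_b$. It gives $V_iV_b$, $V_i\bar V_b$, and $|V_b|^2$. We assume nonzero voltages and $\Re V_b>0$. Then $y_b$ is a smooth embedding of the pair $(V_b,S_b)$.

An observer of $\lambda_b$ and $y_b$ can therefore compute $V_b$, $S_b$, and the boundary price

$$\pi_b:=\big(\partial_{\Re S_b}+\mathbf i\,\partial_{\Im S_b}\big)\langle\lambda_b,y_b\rangle .$$

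We call $\omega:=(V_{\mathcal B},\pi_{\mathcal B})\in\mathbb C^{2m}$ the *input* and $(\omega,S_{\mathcal B})$ the *message*. For ADMM, the penalty term is included in the definition of $\pi_b$.

**Assumption 1.** The observed iterates are Karush–Kuhn–Tucker (KKT) points of (1) with a common active set. No flow bound, angle bound, or boundary voltage bound is active. Each bus in $\mathcal N$ has one of three types:

- *PQ:* reactive generation is absent or at a bound, and the voltage bounds are inactive.
- *PV:* reactive generation is free, and $|V_i|$ equals a bound $\nu_i$.
- *P:* reactive generation is free, and the voltage bounds are inactive.

Let $\kappa_i:=1/(2c_{2,i})$ if active generation at $i$ is free, and $\kappa_i:=0$ otherwise. Let $d_i$ be $s_i^{\rm d}+c_{1,i}\kappa_i$ minus any generation held at a bound. At a bus without a generator, $d_i$ is the load. With nodal prices $\pi_i\in\mathbb C$ and voltage multipliers $\mu_i\in\mathbb R$, the KKT conditions give, for $i\in\mathcal N$,

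$$S_i(V)+d_i-\kappa_i\Re\pi_i=0\quad\text{(real part only at PV and P buses)},\tag{2a}$$

$$\sum_{j\in\mathcal N\cup\mathcal B}\bar Y_{ij}\bar\pi_jV_j+\pi_i(YV)_i+2\mu_iV_i=0,\tag{2b}$$

$$\Im\pi_i=0\ \text{(PV, P)},\qquad |V_i|^2=\nu_i^2\ \text{(PV)},\qquad \mu_i=0\ \text{(PQ, P)}.\tag{2c}$$

For a given input, a solution of (2) is *regular* if all voltages are nonzero and the Jacobian in $(V_{\mathcal N},\pi_{\mathcal N},\mu)$ is nonsingular.

**Remark 1.** A regular solution is stationary for (1) only if the gradient of each $\langle\lambda_b,y_b\rangle$ in $(V_b,S_b)$ takes a prescribed value. These are $4m$ independent affine conditions on $\lambda$. The compatible pairs of a multiplier and a regular solution thus form a manifold with the dimension of $\lambda$, on which $\omega$ is a submersion. Hence a null set of inputs arises only from a null set of multipliers, and the same holds for $K$-tuples.

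Statements about almost all inputs therefore hold with probability one when the multipliers have a joint density. This is the case if the coordinator perturbs them by arbitrarily small noise with a density.

## III. An Adversary Without Side Information

### 1) Motivating Example (A Chain of Loads)

Consider $n$ loads on a chain of identical lines between boundary buses $a$ and $b$. In the DC model the tie flows depend on the loads only through $\sum_i d_i$ and $\sum_i i\,d_i$. In the AC model the conjugate of the total current is, to first order in the loads,

$$\sum_{i=1}^n\frac{d_i}{V_a+(V_b-V_a)\,i/(n+1)} .$$

This function has one pole per bus, and the residues give the loads. The zone never operates near these poles, but a rational function is determined by its values on any open set. The rest of this section makes the argument exact.

### 2) From Messages to the Response

Except in Case 3 below, all buses are of type PQ, so a zone is described by $(Y,d,\kappa)$. Define

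$$Z:=Y_{\mathcal{NN}}^{-1},\qquad H:=-ZY_{\mathcal{NB}},\qquad v:=HV_{\mathcal B}.$$

Since $H\mathbf 1=\mathbf 1$, two of the linear forms $v_i$ are proportional only if they are equal. The pair $(Z,H)$ determines $Y$.

Replace $(d,\kappa)$ by $(td,t\kappa)$ and put $J_i:=t(\bar d_i-\kappa_i\Re\pi_i)/\bar V_i$. Then (2) becomes

$$V_i=v_i-\sum_jZ_{ij}J_j,\qquad \bar\pi_iV_i=\sum_b\bar H_{ib}\bar\pi_bV_b+\sum_j\bar Z_{ij}\pi_jJ_j.\tag{3}$$

**Definition 1 (Response).** A solution is *normal* if it is the endpoint $t=1$ of a continuous path of regular solutions of (3) over $t\in[0,1]$. This is the usual high-voltage solution, and it is unique when it exists. The *response* maps $\omega$ to $S_{\mathcal B}$ at the normal solution. Two zones are *equivalent* if their responses agree on a nonempty open set.

The adversary knows upper bounds $n_0$ and $L$ on the numbers of buses and lines. It observes $K$ values of the response and looks for a consistent zone with the fewest buses.

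**Lemma 1.** Fix a zone and let $K=2L+3n_0+1$. For almost all inputs $(\omega^1,\dots,\omega^K)$ in the domain of its response, every zone within the bounds that has the same response at these inputs is equivalent to it.

*Proof.* The candidates form finitely many semialgebraic families of dimension at most $K-1$. The response is semialgebraic in the parameters and the input jointly, because connected components in a semialgebraic family vary semialgebraically by Hardt's triviality theorem [15].

An inequivalent candidate agrees with the true response on a set of dimension at most $4m-1$. The tuples on which some inequivalent candidate agrees thus form a set of dimension at most $K-1+K(4m-1)<4mK$. ∎

It remains to classify equivalent zones. By Kirchhoff's current law, along the path in Definition 1,

$$F(t,\omega):=\sum_{b\in\mathcal B}\frac{S_b}{V_b}=t\sum_{i\in\mathcal N}\frac{d_i-\kappa_i\Re\pi_i}{V_i}.\tag{4}$$

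Let $F_p(\omega)$ be the coefficient of $t^p$ in its Taylor series at $0$. By (3), $F_p$ is a polynomial in $\omega$, $\bar\omega$, and the reciprocals $1/v_i$ and $1/\bar v_i$.

**Lemma 2.** Equivalent zones have the same rational functions $F_p$.

*Proof.* Rescaling the voltages gives $F(t,\omega)=\sqrt t\,F\big(1,(V_{\mathcal B}/\sqrt t,\pi_{\mathcal B})\big)$. For $\omega$ in the open set of agreement, the two functions $F(\cdot,\omega)$ therefore agree near $t=1$. They are analytic on $[0,1]$, so they agree there. Thus the functions $F_p$ agree on an open set, and hence identically. ∎

## IV. Reconstruction of the Zone

We call a zone *generic* if the real and imaginary parts of all $z_e$ and $d_i$ are algebraically independent over $\mathbb Q$. This excludes a null set of parameters. Table I lists the four cases that we treat.

**Table I. Four cases of reconstruction.**

| Case | Tie lines | Graph | Network known | Conclusion |
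|---|---|---|---|---|
| 1 | $m\ge2$ | every bus on a path between two boundary buses | no | $Y,d,\kappa$ unique |
| 2 | $m\ge1$ | Case 1 with radial spurs, or a tree | no | $Y$ unique, $d$ up to reflections |
| 3 | $m\ge1$ | any graph not cut by PV buses | yes | finitely many $d$ |
| 4 | $m=1$ | any graph | no | finitely many generic $(Y,d)$ |

### 1) Case 1 (Two Tie Lines)

At $\pi_{\mathcal B}=0$ all prices in the series solution of (3) vanish, and we obtain

$$F_1=\sum_i\frac{d_i}{v_i},\qquad F_2=\sum_{i,j}\frac{d_iZ_{ij}\bar d_j}{v_i^2\,\bar v_j}.\tag{5}$$

If instead $\bar\pi_bV_b=1$ for all $b$, then $\bar\pi_i=1/v_i$ at $t=0$, so that

$$F_1=\sum_i\frac{d_i}{v_i}-\frac12\sum_i\frac{\kappa_i}{v_i^2}-\frac12\sum_i\frac{\kappa_i}{v_i\bar v_i}.\tag{6}$$

**Theorem 1.** Suppose that the rows of $H$ are distinct and that $d_i\neq0$ for all $i$. Then every equivalent zone with at most $n$ buses has exactly $n$ buses and, after relabeling, the same $Y$, $d$, and $\kappa$.

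*Proof.* The reciprocals of pairwise nonproportional linear forms are linearly independent, since each has a pole where the others are finite. The same holds for their squares.

By Lemma 2 and the formula for $F_1$ in (5), each of the $n$ rows of $H$ is a row of the matrix $H'$ of the other zone. Hence, after relabeling, $H'=H$ and $d'=d$.

In an identity between rational functions, $V_{\mathcal B}$ and $\bar V_{\mathcal B}$ may be treated as independent variables. The functions $1/(v_i^2\bar v_j)$ are therefore linearly independent, and $F_2$ gives $Z'=Z$. Thus $Y'=Y$. Finally, the part of (6) of degree $-2$ in $V_{\mathcal B}$ gives $\kappa'=\kappa$. ∎

The competing zone need not be generic, and the loads need not be small. The hypothesis on $H$ follows from a condition on the graph.

**Lemma 3.** If the zone is generic and every bus lies on a simple path between two different boundary buses, then the rows of $H$ are distinct.

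*Proof.* Let $i\ne j$, and let $P$ be such a path through $i$, from $a$ to $b$. Bus $j$ has two routes to $\mathcal B$ that meet only in $j$, so one of them avoids $i$. Follow it until it first meets $P\cup\mathcal B$, at a bus $k\neq i$. Attach the remaining buses one at a time as leaves.

Give the chosen lines admittance $1$ and all others $0$. Set $V_b=1$ and all other boundary voltages to $0$. The voltage increases strictly along $P$, and $j$ has the voltage of $k$, so $v_j\ne v_i$. The difference of the two rows is thus a nonzero rational function over $\mathbb Q$ of the admittances. ∎

### 2) Case 2 (Radial Spurs)

Buses on a radial spur share a row of $H$, so the poles do not separate them. With one tie line, all rows coincide.

There is also a true ambiguity. Let a leaf with load $d$ and $\kappa=0$ be fed through an impedance $z$ from a bus with squared voltage magnitude $u$. Writing $\bar zd=\alpha+\mathbf i\beta$, the power sent to the leaf is

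$$S=d+\frac{u-2\alpha-\sqrt{u^2-4\alpha u-4\beta^2}}{2\bar z}.\tag{7}$$

The second term is unchanged when $\beta$ changes sign.

**Definition 2 (Reflection).** Let $j\in\mathcal N$ be a leaf joined to $k\in\mathcal N$ by a line of impedance $z$. The *reflection* at $j$ replaces $d_j$ by $z\bar d_j/\bar z$ and changes $d_k$ so that $d_j+d_k$ is preserved.

By (7), a reflection at a leaf with $\kappa_j=0$ changes no flow on any other line. We show that there is no further ambiguity.

Call a maximal set of buses with the same row of $H$ a *cluster*. A zone *has radial spurs* if each cluster induces a tree and all lines that leave the cluster start at one bus, its root.

**Theorem 2.** Consider a generic zone. Suppose that repeatedly deleting the buses of $\mathcal N$ of degree one leaves only buses that lie on simple paths between two different boundary buses. For $m=1$, this means that the zone is a tree.

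Then the zone has radial spurs. Every equivalent zone with radial spurs and at most $n$ buses has, after relabeling, the same $Y$, and the same $d$ up to reflections.

*Proof.* See Appendix A. ∎

### 3) Case 3 (Reactive Dispatch and Voltage Limits)

We now allow all three bus types. The adversary knows the network, the costs, the bounds, and the active set, but no load and no internal variable.

The unknown $d\in\mathbb R^N$, with $N\le2n$, consists of $d_i$ at PQ buses and $\Re d_i$ elsewhere. The remaining reactive loads do not appear in (2). Let $\theta$ collect the impedances, the nonzero $\kappa_i$, and the bounds $\nu_i$.

The *flat points* are given by $V=\pi=\mathbf 1$, $\mu=0$, $\nu=\mathbf 1$, and $d=\kappa$. We call a solution *attainable* if it can be reached from a flat point through regular solutions by varying $(\theta,d,\omega)$ continuously.

**Theorem 3.** Suppose that every bus is joined to $\mathcal B$ by a path with no PV bus in its interior. For almost all $(\theta,d)$, almost all $(\omega^1,\dots,\omega^N)$, and every choice of attainable solutions at these inputs:

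(i) the derivative of $(S_{\mathcal B}^1,\dots,S^N_{\mathcal B})$ with respect to $d$ is injective, and

(ii) only finitely many vectors $d'$ admit regular solutions with the same $N$ messages.

*Proof.* See Appendix B. ∎

**Remark 2.** Reflections show that finiteness in (ii) cannot be improved to uniqueness. Nor can the path condition be dropped. If a PV bus $k$ separates a set of buses without generators from $\mathcal B$, the flow into that set is constant. Any small change of its loads is then offset by a change of $\Re d_k$.

### 4) Case 4 (One Tie Line, Any Graph)

For a meshed zone behind a single tie line we do not prove uniqueness, but the ambiguity is finite.

**Theorem 4.** Let $m=1$. Among the generic zones with at most $n_0$ buses that are equivalent to a given zone, only finitely many pairs $(Y,d)$ occur.

*Proof.* See Appendix C. ∎

## V. Consequences for Differentially Private Control

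With a fixed privacy level per iteration, DP-PS adds centered noise whose variance does not grow with the number of iterations. The resulting guarantee weakens under composition [2]. The following corollary shows that this loss is real and affects all components of $d$ at once.

**Corollary 1.** In the setting of Theorem 3, let each of the $N$ multipliers be sent $M$ times. Suppose that the zone returns the same solution each time and adds independent centered noise of bounded variance. Then least squares over a sufficiently small fixed ball around $d$ estimates $d$ with error $\mathcal O(M^{-1/2})$ in probability.

*Proof.* Averaging gives each $y^k$, and hence each message, with error $\mathcal O(M^{-1/2})$ in probability. By Theorem 3(i), the map from the loads to $(S_{\mathcal B}^k)_k$ is bi-Lipschitz on a small ball, uniformly for nearby inputs. ∎

On the other hand, full recovery is ill-conditioned for large zones. Let $\zeta:=\max_{i,j}|Z_{ij}|$ and $h:=\max_i\sum_b|H_{ib}|$.

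**Proposition 1.** Let all buses be PQ, let $\kappa=0$, and let $\|d\|_1\le1/(16\zeta)$. Let $p\in\mathbb N$ satisfy $2m\binom{p+2m}{2m}<n$. Then there is $\delta\in\mathbb R^n$ with $\|\delta\|_1=1/(16\zeta)$ such that the tie-line currents for the loads $d+\delta$ and $d-\delta$ differ by at most $8h2^{-p}\|\delta\|_1$ whenever $\|V_{\mathcal B}-\mathbf 1\|_\infty\le1/(8h)$.

*Proof.* See Appendix D. ∎

For fixed $m$ and bounded $h$, separating all load vectors from such inputs thus requires at least on the order of $n^{1/(2m)}$ bits of precision. This is not a privacy guarantee for any particular load.

## VI. Conclusion

We showed that decomposing an AC OPF problem does not by itself hide the data of a zone. Linearly many exact messages on one or two tie lines determine the network and its loads, either uniquely or up to finitely many candidates. In the cases that we treated, any protection beyond this finite ambiguity has to come from noise or limited precision.

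The theorems concern the AC model with series impedances, the active sets of Assumption 1, and almost all multipliers. They do not cover a particular deterministic sequence of iterates. Uniqueness in Case 4, unknown networks with active voltage limits, and sharp precision bounds remain open.

## Appendix A: Proof of Theorem 2

A *feeder* is a tree on $\{0\}\cup[n]$ rooted at a source $0$. Bus $i$ has load $d_i$ and is joined to its parent $i^-$ by an impedance $z_i$ with $\Re z_i>0$. The *series* of a feeder is the power drawn from the source at the normal solution, expanded in powers of $1/u$, where $u=|V_0|^2$.

**Lemma 4.** A feeder with the same series as a generic feeder with $n$ buses has at least $n$ buses. If it has exactly $n$, then after relabeling:

- the trees and the impedances agree,
- each leaf $j$ carries $d_j$ or $z_j\bar d_j/\bar z_j$, and
- the subtree of each nonleaf bus carries the same total load.

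*Proof.* We use the branch flow equations [16], with complex unknowns $\ell_i$ in place of the squared currents. Write $j\succ i$ if $j$ is a child of $i$. Set $u_0=u$ and

$$S_i^\circ=d_i+\sum_{j\succ i}S_j,\qquad T_i^\circ=\bar d_i+\sum_{j\succ i}T_j,$$

$$S_i=S_i^\circ+z_i\ell_i,\qquad T_i=T_i^\circ+\bar z_i\ell_i,\qquad u_i=u_{i^-}-\bar z_iS_i-z_iT_i+|z_i|^2\ell_i .$$

In this proof $S_i$ denotes a line flow. The equations are

$$u_{i^-}\ell_i=S_iT_i,\quad\text{or equivalently}\quad u_i\ell_i=S_i^\circ T_i^\circ,\qquad\forall i\in[n].\tag{8}$$

Let $S$ and $T$ be the sums of $S_c$ and $T_c$ over $c\succ0$. The normal solution solves (8) with $\ell_i\in\mathbb C[[1/u]]$. There $S$ is the series of the feeder, and each $T_i$ is the conjugate series of $S_i$.

*Step 1 (zero load).* For $A\subseteq[n]$, define from the leaves upward

$$\eta_i^\circ(A):=\sum_{j\succ i}\eta_j(A),\qquad \eta_i(A):=\begin{cases}1/z_i,&i\in A,\\ \eta_i^\circ(A)/\big(1+z_i\eta_i^\circ(A)\big),&i\notin A.\end{cases}$$

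Then $\eta(A):=\eta_0^\circ(A)$ is the admittance seen from the source when $A$ is short-circuited. By induction, $\eta_i(A)=0$ if $A$ misses the subtree of $i$, and $\Re\eta_i(A)>0$ otherwise. In particular, no denominator vanishes.

Let $d=0$, and consider the equations of the subtree of $i$, which has $n_i$ buses. We claim the following:

- For $u_{i^-}=0$, the only solution is zero.
- For $u_{i^-}=1$, there are $2^{n_i}$ solutions counted with multiplicity. On them $(T_i,S_i)$ runs through $(\eta_i(A),\overline{\eta_i(A)})$, as $A$ runs through the subsets of the subtree.

Assume the claim for the children of $i$. If $u_i=0$, everything below $i$ vanishes. Then $\ell_i=u_{i^-}/|z_i|^2$ and $(T_i,S_i)=u_{i^-}(1/z_i,1/\bar z_i)$.

If $u_i\ne0$, division by $u_i$ gives a solution below $i$ with unit voltage. Then, for some $A\not\ni i$,

$$T_i^\circ=u_i\eta_i^\circ,\qquad \ell_i=u_i|\eta_i^\circ|^2,\qquad u_{i^-}=u_i|1+z_i\eta_i^\circ|^2\neq0,\qquad (T_i,S_i)=u_{i^-}(\eta_i,\bar\eta_i).$$

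Hence $u_{i^-}=0$ forces the zero solution. For $u_{i^-}=1$ there are thus no solutions at infinity, and Bézout's theorem gives $2^{n_i}$ solutions. The rescaling is invertible and preserves multiplicities, so the solutions with $u_i\ne0$ account for $2^{n_i-1}$ of them. The single remaining solution has multiplicity $2^{n_i-1}$, which is the number of sets $A$ that contain $i$. This proves the claim.

*Step 2 (arbitrary loads).* The equations (8) are homogeneous quadrics in $(\ell,u,d,\bar d)$. By Step 1, together with $u,d,\bar d$ they have only the trivial common zero, so they form a regular sequence. The quotient by (8) is therefore a graded free module of rank $2^n$ over the polynomial ring in $(u,d,\bar d)$. The characteristic polynomial of multiplication by a linear form is monic and homogeneous.

Thus every feeder has $2^n$ solutions, with multiplicity, in Puiseux series in $1/u$. They are integral over $\mathbb C[u]$ and of order $\mathcal O(u)$. After division by $u$ they tend to solutions of Step 1, and the *slopes* $\lim T/u$ run through the numbers $\eta(A)$, $A\subseteq[n]$.

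The normal solution is the only one with slope $0$. Moreover, the mean of $T$ over all solutions is a linear form in $(u,d,\bar d)$.

*Step 3 (generic loads).* We show that for a generic feeder the normal value of $T$ has degree $2^n$ over $\mathbb C(u)$.

Let $\mathbb F\subset\mathbb C$ be the algebraic closure of $\mathbb Q(z,\bar z)$. Let $X\subset\mathbb F^{3n}$ be defined by (8) with $u=1$, treating $d$ and $\bar d$ as independent unknowns. The triples $(S_i,T_i,\ell_i)$ are linear coordinates on $\mathbb F^{3n}$. Going down the tree, each triple ranges over the surface $u_{i^-}\ell_i=S_iT_i$.

The part of $X$ on which all $u_i\ne0$ is smooth and irreducible of dimension $2n$. At a first bus with $u_i=0$ we have $(u_{i^-}-\bar z_iS_i)(u_{i^-}-z_iT_i)=0$, which confines its triple to a curve. The rest of $X$ therefore has smaller dimension. Every component has dimension at least $2n$, so $X$ is irreducible and generically reduced.

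The elements $d_i/u$, $\bar d_i/u$, and $u$ are algebraically independent over $\mathbb F$. Hence the $2^n$ solutions are distinct and conjugate over $\mathbb E(u)$, where $\mathbb E:=\mathbb F(d,\bar d)$. Only the normal solution has slope $0$, so its value of $T$ has degree $2^n$ over $\mathbb E(u)$.

This value lies in $\mathbb E[[1/u]]$. Applying a suitable $\mathbb E$-linear map $\mathbb C\to\mathbb E$ to the coefficients of a polynomial relation shows that its degree over $\mathbb C(u)$ is the same. In particular, all solutions are conjugate over $\mathbb C(u)$.

By Step 2, a feeder with the same series has at least $n$ buses. From now on suppose that it has exactly $n$, and mark its quantities by primes. The conjugates of its normal solution exhaust its solutions, so the two feeders have the same multiset of slopes.

*Step 4 (tree and impedances).* In the group ring $\mathbb Q[(\mathbb C,+)]$, let

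$$G:=2^{-n}\sum_Ax^{\eta(A)}=\prod_{c\succ0}G_c,$$

where $G_c$ is the average of $x^{\eta_c(A)}$ over $A$.

Each nonzero value of $\eta_c$ has the form $1/(z_c+w)$, where $w$ depends only on impedances below $c$. By partial fractions in the $z_c$, the distinct nonzero values of all the $\eta_c$ are linearly independent over $\mathbb Q$. The corresponding monomials are thus independent variables. The $G_c$ have degree one in disjoint sets of these variables and are irreducible.

Each factor $G'_c$ of the other feeder has nonnegative coefficients and a positive constant term. Its exponents therefore occur in $G$, and it is a polynomial in the same variables. Since all factors have coefficient sum $1$, unique factorization shows that it is a product of some of the $G_c$.

The largest coefficient of $G_c$ is $1/2$, and $1/z_c$ is the only nonzero exponent that attains it. A product of two or more factors has no coefficient above $1/4$. But $G'_c$ has coefficient $1/2$ at $1/z'_c$. After relabeling, we conclude that $G'_c=G_c$ and $z_c'=z_c$.

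Now remove the sets that contain $c$ and invert the map $\eta^\circ\mapsto\eta^\circ/(1+z_c\eta^\circ)$. The multisets of values of $\eta_c^\circ$ then agree. By induction, so do the trees and the impedances.

*Step 5 (loads).* We descend the tree. Regard the current bus as the source, and suppose that the normal values of $T$ in the two feeders differ by a constant. This holds at bus $0$. By Step 3, the multisets of all values of $T$ differ by the same constant.

Fix a child $c$. By the linear independence in Step 4, the slope of a solution is a value of $\eta_c$ exactly when all other children are at their normal solutions. Average $T-T^{\rm normal}$ over these solutions. The result is the same for both feeders, and it equals the mean of $T_c$ minus $T_c^{\rm normal}$.

By Step 2, that mean is affine in $u$ with a slope that does not depend on the loads. Hence the normal solutions satisfy $S_c'=S_c+\gamma$ and $T'_c=T_c+\bar\gamma$ for a constant $\gamma$. By (8),

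$$\ell_c'-\ell_c=\big(\bar\gamma S_c+\gamma T_c+|\gamma|^2\big)/u .$$

The left side is integral over $\mathbb C[u]$, and all conjugates of the right side are bounded as $u\to\infty$. The difference is therefore constant. It tends to $0$, so it vanishes. Taking slopes of the conjugates of the numerator gives $\Re\big(\gamma\,\eta_c(A)\big)=0$ for all $A$.

Suppose that $c$ has a child $j$. The values $1/z_c$ and $1/(z_c+z_j)$ are linearly independent over $\mathbb R$, so $\gamma=0$. Then $u_c$ and $T_c^\circ$ are the same for both feeders, and the constant terms show that the subtree of $c$ has the same total load. We continue from $c$ with the new variable $u_c=u+\mathcal O(1)$.

Suppose instead that $c$ is a leaf. Then $\gamma=d'_c-d_c$, so $\Re(\bar z_cd'_c)=\Re(\bar z_cd_c)$. The leading terms of $\ell'_c=\ell_c$ give $|d_c'|=|d_c|$. Hence $\bar z_cd'_c$ equals $\bar z_cd_c$ or its conjugate. ∎

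We now prove the theorem. For $m=1$ the tree is a single cluster. For $m\ge2$ the deleted buses form trees that hang from the remaining buses, and each shares the row of $H$ of the bus from which it hangs. The remaining buses have distinct rows by Lemma 3. Thus the zone has radial spurs.

To a cluster $C$ with root $k$, in either zone, associate the feeder consisting of the tree $C$ and a line of impedance $Z_{kk}$ from $k$ to a source. We have $\Re Z_{kk}>0$, and the impedance matrix of this feeder is $Z_{CC}$.

In the generic zone, $Z_{kk}$ is a rational function over $\mathbb Q$ of the impedances outside $C$. It is nonzero and homogeneous of degree one, hence nonconstant. The feeder is therefore generic.

Put $\pi_{\mathcal B}=0$. By (3), $F_p$ is a polynomial that is homogeneous of degree $p$ in the reciprocals $1/v_C$ and of degree $p-1$ in the reciprocals $1/\bar v_C$. Setting the reciprocals of all other clusters to zero gives the equations of the feeder of $C$. Hence the coefficient of $v_C^{-p}\bar v_C^{1-p}$ is the coefficient of $u^{1-p}$ in the series of that feeder.

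This coefficient is determined by $F_p$. For $m=1$ it belongs to the only monomial. For $m\ge2$, multiply by $v_C^p\bar v_C^{p-1}$ and evaluate at a point where $v_C$ vanishes and the other linear forms of both zones do not.

Since $d_C:=\sum_{i\in C}d_i\ne0$, Lemma 2 shows that the other zone has a cluster with the same row of $H$ and the same series. By Lemma 4, that cluster has at least $|C|$ buses. Summing over $C$, equality holds throughout and there are no further clusters. Lemma 4 then gives the same $Z_{CC}$, and the same loads up to reflections.

Finally, for different clusters $C$ and $C'$, all entries of $Z_{CC'}$ equal the entry $Z_{kk'}$ of their roots. By (5), the coefficient of $1/(v_C^2\bar v_{C'})$ in $F_2$ is $d_CZ_{kk'}\bar d_{C'}$. Hence $Z$ and $H$ agree, and so does $Y$. ∎

## Appendix B: Proof of Theorem 3

*Step 1 (flat points are regular).* At a flat point, the linearization of (2b) is

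$$\bar Y\,\overline{\delta\pi}+2(\Re Y)\,\delta V+2\,\delta\mu=0\quad\text{on }\mathcal N,$$

with $\delta V$ and $\delta\pi$ zero on $\mathcal B$. Multiply by $\overline{\delta V}^{\,\top}$ and take real parts. The linearizations of (2a) and (2c) give

$$\sum_i\kappa_i(\Re\,\delta\pi_i)^2+2\,\overline{\delta V}^{\,\top}(\Re Y)\,\delta V=0,$$

so $\delta V=0$. Then $\overline{\delta\pi}^{\,\top}Y\delta\pi=-2\sum_i\overline{\delta\pi_i}\,\delta\mu_i$ is real. Since $\Im Y_{\mathcal{NN}}$ is definite, $\delta\pi=0$, and thus $\delta\mu=0$.

The flat points form a connected set. The attainable solutions therefore form a connected, semialgebraic, real-analytic manifold $\mathcal M$ with local coordinates $(\theta,d,\omega)$.

Call a point *revealing* if no direction $\delta d\ne0$ makes the derivative $\delta S_{\mathcal B}$ vanish for all nearby $\omega$. Equivalently, some $N\times N$ minor of the matrix of all $\omega$-derivatives of $\partial S_{\mathcal B}/\partial d$ is nonzero. These minors are analytic on $\mathcal M$. If one point is revealing, then almost every point is.

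*Step 2 (a hierarchical network).* Let $\kappa=0$. Differentiating (2a) and (2c) and using the stationarity condition (2b) gives the envelope identity

$$\sum_b\Re(\bar\pi_b\,\delta S_b)=\sum_i\Re(\bar\pi_i\,\delta d_i).\tag{9}$$

It is enough to make the right side a nonzero function of $\omega$ for every $\delta d\neq0$.

By the path condition, there is a spanning forest rooted at $\mathcal B$ in which all PV buses are leaves. Delete the other lines for now, and put $z:=1+2\mathbf i$ and $\nu=\mathbf 1$. For a bus $i$ at depth $q$, give its incoming line the admittance $\varepsilon^q/z$, replace $(d_i,\mu_i)$ by $\varepsilon^q(d_i,\mu_i)$, and divide (2a) and (2b) by $\varepsilon^q$.

The resulting system is polynomial in $\varepsilon$. At $\varepsilon=0$, the equations of bus $i$ are those of a one-bus zone whose input is the pair $(V_k,\pi_k)$ of its parent $k$. This block-triangular system is regular at the flat point by Step 1. It therefore has a solution that is analytic in $(\varepsilon,d,\omega)$ near $(0,0,\mathbf 1)$.

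At $\varepsilon=0$, let $u:=|V_k|^2$, $p:=\Re d_i$, and $\alpha+\mathbf i\beta:=\bar zd_i$. Let $S$ be the power sent from $k$ to $i$. Solving the one-bus equations gives:

| Type | $\Delta$ | $S$ | $\lvert V_i\rvert^2$ |
|---|---|---|---|
| PQ | $u^2-4\alpha u-4\beta^2$ | $d_i+(u-2\alpha-\sqrt\Delta)/(2\bar z)$ | $(u-2\alpha+\sqrt\Delta)/2$ |
| PV | $u/5-(p+\tfrac15)^2$ | $u/\bar z-(z/\bar z)(p+\tfrac15-\mathbf i\sqrt\Delta)$ | $1$ |
| P | $u^2-4pu$ | $(u-\sqrt\Delta\,\pi_k/\lvert\pi_k\rvert)/2$ | $u+3\Re S-4\Im S-5p$ |

For PV, the number $V_i\bar V_k/\bar z$ has real part $p+1/5$ and squared modulus $u/5$. For P, the value $S$ minimizes $\Re(\bar\pi_kS)$ on the circle $\Re S-|S|^2/u=p$.

The coefficient $\sigma$ of $\sqrt\Delta$ in $\Re(\bar\pi_kS)$ is nonzero near $\pi_k=1$, where it equals $-1/10$, $-4/5$, and $-1/2$, respectively. For types PQ and P, the coefficient of $\sqrt\Delta$ in $|V_i|^2$ is also nonzero there.

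*Step 3 (independence of the prices).* Keep $\varepsilon=0$ and choose small loads one bus at a time, parents first. When bus $i$ is reached, let $\mathbb K$ be the field of germs at $\omega=\mathbf 1$ generated over $\mathbb R$ by $|V_j|^2$, $\Re\pi_j$, $\Im\pi_j$, and $|\pi_j|$, for all boundary buses and all earlier buses $j$.

The parent of $i$ is not a PV bus. By induction, $u$ is nonconstant, and hence transcendental over $\mathbb R$. Since $\mathbb K$ is finitely generated, the algebraic closure of $\mathbb R(u)$ in $\mathbb K$ is a finite extension. It contains only finitely many quadratic extensions of $\mathbb R(u)$.

As $d_i$ varies near $0$, the simple roots of $\Delta$ move, so $\sqrt\Delta$ generates infinitely many different quadratic extensions. Choose $d_i$ such that $\sqrt\Delta\notin\mathbb K$, with $\beta\ne0$ for type PQ. If $i$ is not a PV bus, then $|V_i|^2\notin\mathbb K$, so it is nonconstant and the induction continues.

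Suppose that $\sum_j\Re(\bar\pi_j\delta d_j)\equiv0$, and let $i$ be the last bus with $\delta d_i\ne0$. By (9) for its one-bus zone,

$$\Re(\bar\pi_i\,\delta d_i)\in\frac{\sigma\,\delta\Delta}{2\sqrt\Delta}+\mathbb K .$$

All earlier terms lie in $\mathbb K$, so $\delta\Delta=0$. For the three types, $\delta\Delta$ equals $-4u\,\delta\alpha-8\beta\,\delta\beta$, $-2(p+\tfrac15)\delta p$, and $-4u\,\delta p$. In each case $\delta d_i=0$, a contradiction.

Linear independence persists for small $\varepsilon>0$, so (9) gives a revealing point for the forest. Scaling $d$ to zero joins it to a flat point by a compact path of regular solutions.

Now restore the deleted lines with small admittances, give the free generators small $\kappa_i>0$, and add $\kappa$ to $d$. Both the path and the nonzero minor persist. Hence $\mathcal M$ contains a revealing point.

*Step 4 (counting messages).* By Fubini's theorem, for almost all $(\theta,d)$, all attainable solutions at almost all $\omega$ are revealing. Fix such a pair. For each $\delta d\neq0$, the analytic function $\delta S_{\mathcal B}$ then vanishes only over a null set of inputs.

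Each input has finitely many regular solutions. Hence almost every new input lowers the dimension of the kernel in (i), unless that kernel is already trivial. This proves (i).

For (ii), fix $\theta$. The tuples consisting of $d$, $N$ inputs, and $N$ regular solutions form a semialgebraic set of dimension $D=N+4mN$. The message sequences with infinitely many preimages form a set of dimension less than $D$. Where (i) holds, the map to the messages is an immersion, so there the preimage of that set also has dimension less than $D$. Fubini's theorem gives (ii). ∎

## Appendix C: Proof of Theorem 4

We show that the response of a generic zone confines its matrix $Z$ to a finite set. We then treat the loads.

*Step 1 (a polynomial determined by the response).* Put $V_{\mathcal B}=U_{\mathcal B}=1$, and regard $V_{\mathcal N}$ and $U_{\mathcal N}$ as independent variables. Define

$$s_i:=-V_i(\bar YU)_i,\qquad \tilde s_i:=-U_i(YV)_i,\qquad f:=(YV)_{\mathcal B}.$$

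The Jacobian of $(s,\tilde s)$ is nonsingular at $V=U=\mathbf 1$. With $\mathbb F$ as in Appendix A, there is thus an irreducible polynomial $\chi$ over $\mathbb F$, of positive degree in its last variable, such that $\chi(s,\tilde s,f)=0$.

Along the normal solution with $\pi_{\mathcal B}=0$ and $U=\bar V$, we have $(s,\tilde s,f)=(td,t\bar d,\bar F)$. The field argument in Step 3 of Appendix A shows that $\chi(td,t\bar d,\cdot)$ is the minimal polynomial of the series $\bar F$ over $\mathbb C(t)$, up to a factor in $\mathbb C(t)$.

Let $\chi_0$ be the part of $\chi$ of lowest degree in $(s,\tilde s)$. The polynomial $\chi_0(d,\bar d,\cdot)$ is nonzero by genericity. By Lemma 2, its finite set of roots is determined by the response.

*Step 2 (short circuits give roots).* For nonempty $A\subseteq\mathcal N$, the tie-line current when $A$ is short-circuited and there is no load is $\eta(A)=\mathbf 1^\top Z_{AA}^{-1}\mathbf 1$. We claim that it is one of these roots.

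Let $R$ be the set of buses that can be reached from $\mathcal B$ while avoiding $A$. Let $A'$ be the set of buses of $A$ adjacent to $R\cup\mathcal B$, and let $D$ be the rest of $\mathcal N$. Let $V^*$ and $I^*=YV^*$ be the short-circuit voltages and currents. We have $V_i^*\neq0$ on $R$ and $I_i^*\ne0$ on $A'$. This holds for positive real admittances by the maximum principle, and hence for generic ones.

For $a,b\in\mathbb C^n$, define a curve with parameter $\tau$ by

$$(YV)_R=\tau a_R,\quad V_{A'\cup D}=\tau a_{A'\cup D},\quad (\bar YU)_R=\tau b_R,\quad U_{A'}=\tau b_{A'},\quad U_D=b_D.$$

Then $f\to\eta(A)$ as $\tau\to0$, and $(s,\tilde s)=-\tau\Phi(a,b)+\mathcal O(\tau^2)$, where

$$\Phi_i=\begin{cases}\big(V_i^*b_i,\ \bar V_i^*a_i\big),&i\in R,\\ \big(a_i(\bar I_i^*+\bar Y_{iD}b_D),\ b_iI_i^*\big),&i\in A',\\ \big(a_i\bar Y_{iD}b_D,\ b_i(Y_{iD}a_D+Y_{iA'}a_{A'})\big),&i\in D.\end{cases}$$

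Evaluate the Jacobian of $\Phi$ at $a=\mathbf 1$, where the last bracket vanishes. Divide the second row of each $i\in D$ by $b_i$, and let $b_D\to0$. The limit is block triangular. Its diagonal blocks are $\bar Y_{DD}$, $Y_{DD}$, and diagonal matrices with nonzero entries.

Hence $\Phi$ has dense image. The lowest-order term of $\chi=0$ along the curve gives $\chi_0(-\Phi,\eta(A))=0$. Thus $\chi_0(\cdot,\cdot,\eta(A))$ vanishes identically, which proves the claim.

We have $\eta(\{i\})=1/Z_{ii}$ and

$$\eta(\{i,j\})\,(Z_{ii}Z_{jj}-Z_{ij}^2)=Z_{ii}+Z_{jj}-2Z_{ij}.$$

Every entry of $Z$ therefore lies in a finite set determined by the response. For $m=1$, the matrix $Z$ determines $Y$.

*Step 3 (loads).* Fix one of these matrices $Y$. At $\omega=(1,0)$ the coefficients $F_p$ are polynomials in $(d,\bar d)$, so prescribing them defines a real algebraic set of load vectors.

When all buses are PQ and $\kappa=0$, the revealing point constructed in Appendix B is normal. A direction $\delta d$ that annihilates all $F_p$ at this point gives $\delta S_{\mathcal B}\equiv0$, by homogeneity in $V_{\mathcal B}$ and analyticity in $t$. So $\delta d=0$.

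Hence some maximal minor of the real Jacobian of $(F_p)_p$ with respect to $d$ is a nonzero rational function over $\mathbb Q$ of the parameters. It does not vanish at a generic zone. The loads of a generic zone are thus an isolated point of the algebraic set, and such a set has finitely many isolated points. ∎

## Appendix D: Proof of Proposition 1

Consider a load vector $d'$ with $\|d'\|_1\le1/(8\zeta)$. Let $V_{\mathcal B}$ and $U_{\mathcal B}$ be independent complex vectors within $1/(4h)$ of $\mathbf 1$ in the maximum norm. For $t\in[0,1]$, consider the map

$$(V,U)\mapsto\big(HV_{\mathcal B}-tZ(\bar d'/U),\ \ \bar HU_{\mathcal B}-t\bar Z(d'/V)\big),$$

where division is entrywise. It sends the polydisc of radius $1/2$ around $(\mathbf 1,\mathbf 1)$ into itself and has Lipschitz constant at most $1/2$ there. Its fixed point at $t=1$ is holomorphic in $(V_{\mathcal B},U_{\mathcal B})$ and continuous in $d'$. For $U_{\mathcal B}=\bar V_{\mathcal B}$ it gives the normal solution.

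The vector of tie-line currents is a linear function of $V_{\mathcal B}$ that does not depend on $d'$, plus $H^\top(\bar d'/U)$. Each entry of the latter is bounded by $h/(4\zeta)$. By Cauchy's estimates, on the polydisc of radius $1/(8h)$ it differs from its Taylor polynomial of degree $p$ by at most $2^{-p}h/(4\zeta)$.

These $m$ Taylor polynomials have $2m\binom{p+2m}{2m}\le n-1$ real coefficients. By the Borsuk–Ulam theorem on the sphere $\|\delta\|_1=1/(16\zeta)$ in $\mathbb R^n$, they coincide for some pair $d'=d\pm\delta$. The corresponding currents differ by at most $2^{-p}h/(2\zeta)=8h2^{-p}\|\delta\|_1$. ∎
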